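\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\nn}[1]{\|#1\|_{(n)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A local law for the QR algorithm on sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
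We describe the iterates of the unshifted QR algorithm, row by row and for up to $N^{1-\sigma}$ steps, on real and complex $N\times N$ sample covariance matrices $H$. The data are independent with subexponential tails, and the aspect ratio lies in $(0,1)$. They need not be continuous, symmetric or identically distributed. We deduce that, with overwhelming probability, the off-diagonal Frobenius norm first falls below $\epsilon$ after $(1+o(1))\pi\|H\|_\Fr/(\sqrt{12}\,\epsilon)$ steps, provided $N^{-1/2+\sigma}\le\epsilon=o(N^{1/2})$. We also find the asymptotics of every deflation time in the bulk for $N^{-1+\sigma}\le\epsilon=o(N^{1/2})$. Both laws are universal. The proof expresses the deviation of the iteration from a Fermi--Dirac profile as the inverse of one Hermitian matrix, and controls this inverse by a comparison theorem for linear pencils.
\end{abstract}

\maketitle

\section{Introduction}

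This paper establishes universal limit theorems for the number of steps that the QR algorithm takes to compute \emph{all} the eigenvalues of a sample covariance matrix, and for the number it takes to deflate at a prescribed position in the bulk. The algorithm is unshifted and runs in exact arithmetic. The tolerance may be fixed, or may decay like a power of the dimension down to the limits stated below.

The statistical study of these runtimes began with the experiments of Pfrang, Deift and Menon \cite{PDM}. Let $X_0=H,X_1,X_2,\ldots$ be the QR iterates of an $N\times N$ matrix, and let $X_t^{(k)}$ be the block of $X_t$ in rows $1,\ldots,k$ and columns $k+1,\ldots,N$. The $k$-\emph{deflation time} and the \emph{halting time for the entire spectrum} are
\begin{align*}
T^{(k)}_\epsilon(H)&:=\min\{t:\|X_t^{(k)}\|_\Fr\le\epsilon\},\\
\tau_\epsilon(H)&:=\min\{t:\|X_t-\diag(X_t)\|_\Fr\le\epsilon\}.
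\end{align*}
Deift and Trogdon proved universality of the $1$-deflation time for the Toda algorithm \cite{DT1}, and of $T^{(N-1)}_\epsilon$ for the QR algorithm on sample covariance matrices \cite{DT2}. In each case one extreme eigenvalue is computed. The analysis of $\tau_\epsilon$ is among the problems left open in \cite{DT2}, and it is pointed out in \cite{DT1} that the eigenvector information needed for general $k$ was not available.

The difficulty is the following. The last row of $X_t$ is governed by the eigenvalues and one component of each eigenvector. For a row in the bulk, the classical convergence proof \cite{Wi} involves the inverse of the $k\times k$ corner of the eigenvector matrix, with $k$ of order $N$. Delocalization and the asymptotic normality of finitely many components do not control this inverse. For discrete ensembles, even its existence is a delicate question \cite{Em}.

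We avoid this inverse. Let $\Pi_k$ be the projection onto the first $k$ coordinates, and $P_k(t)$ the orthogonal projection onto the range of $H^t\Pi_k$. For any $\zeta>0$, the matrix $F=H^{2t}(H^{2t}+\zeta)^{-1}$ satisfies
\begin{equation}\label{e:intro}
P_k(t)=F+\sqrt{F(1-F)}\;(F-1+\Pi_k)^{-1}\sqrt{F(1-F)}.
\end{equation}
In the variable $\log H$, $F$ is a Fermi--Dirac function at temperature $1/(2t)$. We show that the second term in \eqref{e:intro} is a fluctuation when $\zeta$ is tuned so that $\tr F\approx k$. In the bulk this remains true for $t\le N^{1-\sigma}$, that is, until the temperature nearly reaches the eigenvalue spacing. The $k$th row of $X_t$ then sees the derivative of the Fermi--Dirac function, which is the logistic density. Its variance $\pi^2/3$ yields
\[
\|X_t-\diag(X_t)\|_\Fr=(1+o(1))\frac{\pi}{\sqrt{12}\,t}\|H\|_\Fr,\qquad 1\ll t\le N^{1-\sigma}.
\]
The constant does not depend on the distribution of the entries, on the aspect ratio, or on whether the matrix is real or complex.

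\subsection{Relation to previous work and complexity theory}

To our knowledge, earlier limit theorems for deflation times of the QR and Toda algorithms on these ensembles concern only $k=1$ or $k=N-1$. Those times fluctuate on the scale of their size. Ours are deterministic to leading order, as is the halting time of the conjugate gradient algorithm in \cite{DT3}. Worst-case guarantees for shifted QR are proved in \cite{BGS}. The hydrodynamic limit in \cite{AN} concerns the tridiagonal Toda lattice, a different regime from the full matrices considered here.

More is known when the starting subspace is Gaussian and independent of the matrix. Gap-free upper bounds for subspace iteration appear in \cite{HMT,MM}, and we use the oversampling argument of \cite{HMT}. Derezi\'nski, Liang, Liao and Mahoney \cite{DLLM} identified a matrix of the form $F$ as the approximate mean of a sketched projection, when the sketch is smaller than the stable rank. For fixed $t$, the formula in Theorem~\ref{t:local}(i) below is the $S$-transform formula of free probability, see \cite{Ka}. In our problem the starting subspace is deterministic, the eigenvectors are not Haar distributed, and the condition number of $H^t$ is as large as $\exp(cN^{1-\sigma})$.

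Our comparison argument uses the linearization idea of \cite{HT} and clustered poles as in \cite{Ne}. Spectra of linear pencils in random matrices are studied in \cite{AEKN,BvH}; here we must resolve a spectral gap nearly as small as $1/N$. We borrow the smooth cutoff of \cite{TV} and iterate it as in \cite{BL}. Interpolation by mixtures is from \cite{KY}, and parity is used to treat third moments in \cite{KY,PY}.

\subsection{Open questions}

Our tolerances are larger than those of \cite{DT2}, where $\epsilon\le N^{-5/3-\sigma}$. In that range we obtain only lower bounds (Remark~\ref{r:small}), and we do not determine the law of the first deflation time. At $t\asymp N$ we expect the logistic law to be replaced by a functional of the sine process. The fluctuations of $\tau_\epsilon$ about its leading term are also not treated here.

\section{Main results}

Sample covariance matrices (SCMs), their aspect ratio $d\in(0,1)$ and the Marchenko--Pastur density $\rho$ are defined in Section~\ref{sec:RMT}. We order the eigenvalues decreasingly, $\lambda_1\ge\cdots\ge\lambda_N$, and define $\gamma_k$ in the support of $\rho$ by $N\int_{\gamma_k}^\infty\rho=k$. An event holds \emph{with overwhelming probability} if its complement has probability $O(N^{-A})$ for every $A$. Throughout, $\sigma>0$ is fixed and arbitrarily small, and $o(1)$ denotes a quantity bounded by a deterministic null sequence.

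\begin{theorem}[Universality for the entire spectrum]\label{t:all}
Let $H$ be a real or complex SCM, and let $N^{-1/2+\sigma}\le\epsilon=o(N^{1/2})$. With overwhelming probability
\[
\tau_\epsilon(H)=(1+o(1))\frac{\pi\|H\|_\Fr}{\sqrt{12}\,\epsilon}=(1+o(1))\frac{\pi}{\epsilon}\sqrt{\frac{(1+d)N}{12}}.
\]
\end{theorem}

\begin{theorem}[Universality for bulk deflation]\label{t:defl}
Let $H$ be a real or complex SCM, and let $N^{-1+\sigma}\le\epsilon=o(N^{1/2})$. With overwhelming probability, simultaneously for all $\sigma N\le k\le(1-\sigma)N$,
\[
T^{(k)}_\epsilon(H)=(1+o(1))\,\gamma_k\left(\frac{\pi^2N\rho(\gamma_k)}{24\,\epsilon^2}\right)^{1/3}.
\]
\end{theorem}

\begin{remark}\label{r:small}
Both times increase as $\epsilon$ decreases. Hence for all $\epsilon\le N^{-1}$ they exceed $N^{1-\sigma}$ with overwhelming probability. For $\epsilon=N^{-\alpha/2}$ with $\alpha>10/3$ fixed, $T_\epsilon^{(N-1)}$ is of order $N^{2/3}\log N$ by \cite{DT2}. So, with probability tending to one, the first deflation does not occur in the bulk.
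\end{remark}

Both theorems follow from a local law. For real $t$ write $H^t=Q(t)R(t)$ for the QR factorization and $X(t)=Q(t)^*HQ(t)$, so that $X(t)=X_t$ at integer times. For $0<k<N$ define $\zeta=\zeta_{k,t}>0$ by
\begin{equation}\label{e:fermi}
f(\lambda)=\frac{\lambda^{2t}}{\lambda^{2t}+\zeta},\qquad N\int f\rho=k.
\end{equation}
Put
\[
\mathfrak n_{k,t}=N\int f(1-f)\rho,\qquad \D\mu_{k,t}=\frac{N}{\mathfrak n_{k,t}}f(1-f)\rho\,\D\lambda,
\]
and let $v_{k,t}$ be the variance of the probability measure $\mu_{k,t}$.

\begin{condition}\label{c:scale}
With $k_*=\min(k,N-k)$ and $\omega=\omega_k=(k_*/N)^{1/3}$,
\[
t\ge1,\qquad t\omega^2\ge(\log N)^{-4},\qquad n:=N\omega/t\ge N^\sigma .
\]
\end{condition}

Here $\omega$ is the order of $\rho(\gamma_k)$, and $n$ is roughly the number of eigenvalues within $1/t$ of $\gamma_k$. In the bulk the condition amounts to $1\le t\le cN^{1-\sigma}$.

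\begin{theorem}[Local law]\label{t:local}
For each integer $m\ge1$ there is $c=c(m,\sigma)>0$ with the following property. Let $H$ be a real or complex SCM, and let the integer $k$ and the time $t$ satisfy Condition~\ref{c:scale}. With overwhelming probability, uniformly in $k$ and $t$,
\begin{enumerate}[(i)]
\item $\displaystyle R_{kk}(t)^2=\zeta_{k,t}\,\frac{k}{N-k}\,(1+O(N^{-c}))$,
\item $\displaystyle t^m[(X(t)-\gamma_k)^m]_{kk}=\int t^m(\lambda-\gamma_k)^m\,\D\mu_{k,t}(\lambda)+O(N^{-c})$,
\item $\displaystyle \|X^{(k)}(t)\|_\Fr^2=\mathfrak n_{k,t}\left(v_{k,t}+O(N^{-c}t^{-2})\right)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:logistic}
Let $\sigma N\le k\le(1-\sigma)N$ and $t\to\infty$ with $t\le N^{1-\sigma}$. The spectral measure of $2t(X(t)-\gamma_k)/\gamma_k$ at $e_k$ converges weakly, in probability, to the logistic law $e^u(1+e^u)^{-2}\D u$.
\end{corollary}

Section~\ref{sec:RMT} collects the facts that we quote, and Section~\ref{sec:alg} derives exact formulae for the iteration. The theorems are proved in Section~\ref{sec:proofs}. Appendices~\ref{a:rational} and \ref{a:replace} contain the proofs of a rational approximation lemma and a replacement lemma.

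\section{Results from random matrix theory}\label{sec:RMT}

\begin{definition}[SCM]\label{d:SCM}
Fix $d\in(0,1)$ and $\nu>0$, and let $M=\lfloor N/d\rfloor$. An SCM is a matrix $H=Y^*Y$, $Y=V/\sqrt M$, where $V$ is $M\times N$ with independent entries satisfying
\[
\E V_{ba}=0,\qquad\E|V_{ba}|^2=1,\qquad\mathbb P(|V_{ba}|>x)\le\nu^{-1}e^{-x^\nu}\quad(x>1).
\]
The entries are real ($\beta=1$), or complex with $\E V_{ba}^2=0$ ($\beta=2$).
\end{definition}

This is the class used in \cite{DT2}. We decrease $\nu$, if necessary, so that it contains the Gaussian SCM. The Marchenko--Pastur density is
\[
\rho(\lambda)=\frac{\sqrt{[(\lambda_+-\lambda)(\lambda-\lambda_-)]_+}}{2\pi d\lambda},\qquad\lambda_\pm=(1\pm\sqrt d)^2,\qquad\int\lambda^2\rho=1+d.
\]
We write $\xi\prec\xi'$, or $\xi=O_\prec(\xi')$, if for every $s>0$ the bound $|\xi|\le N^s\xi'$ holds with overwhelming probability. A quantity is \emph{negligible} if it is $O(N^{-A})$ for every $A$. All estimates are uniform in their parameters and over SCMs with given $d,\nu$, so polynomially many of them hold simultaneously.

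For non-Gaussian matrices we quote only rigidity.

\begin{theorem}[{\cite[Theorem 3.3]{PY}}]\label{t:rigid}
For SCMs,
\[
|\lambda_j-\gamma_j|\prec N^{-2/3}\min(j,N+1-j)^{-1/3}.
\]
\end{theorem}

In particular $H$ is positive definite with overwhelming probability, and its eigenvalue counting function is uniformly within $O_\prec(1)$ of that of $N\rho$. Integration by parts gives
\begin{equation}\label{e:BV}
\sum_j g(\lambda_j)-N\int g\rho\prec\mathrm{TV}(g),
\end{equation}
where $\mathrm{TV}$ is the total variation on $[3\lambda_-/4,3\lambda_+/2]$.

We also use the following standard facts \cite{HMT,Mu,Ve}. Here $g,g',G$ are independent, real or complex, standard Gaussian vectors and matrices, and $A,B$ are deterministic.
\begin{enumerate}[(G1)]
\item For the Gaussian SCM one may write $Y=\tilde U\Lambda^{1/2}U^*$ with independent factors, where $\Lambda=\diag(\lambda_j)$ and $U$, $\tilde U$ are uniformly distributed matrices with orthonormal columns.
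\item $g^*Ag-\tr A\prec\|A\|_\Fr$, $\ g^*Ag'\prec\|A\|_\Fr$, and $\|A^*GB\|\prec\|A\|_\Fr\|B\|+\|A\|\|B\|_\Fr$.
\item If $G$ is $m\times l$, $l\ge m$, and $B$ has $r$ orthonormal columns over the same field, then $(B^*(GG^*)^{-1}B)^{-1}$ is an $r\times r$ Wishart matrix with $l-m+r$ degrees of freedom. If $r\le p$ and $l-m\ge p/2$, its least eigenvalue is at least $cp$ with probability $1-O(e^{-cp})$.
\item If $G$ is $l\times l$, then $|\det G|^2$ is distributed as $\prod_{i=1}^l(\chi^2_{\beta i}/\beta)$ with independent factors. Hence $\E|\det G|^2=l!$ and $\E(|\det G|^2/l!)^{-1/4}=\prod_i(1+O(1/i))\le Cl^C$.
\end{enumerate}

\section{Fundamentals of the algorithm}\label{sec:alg}

\subsection{The QR (eigenvalue) algorithm}

One step of the algorithm factors $X_t=QR$ and sets $X_{t+1}=RQ$. The identity $X_t=X(t)$ is standard, see \cite{DT2}. Let $q_k=Q(t)e_k$, and let $P_k=P_k(t)$ be as in the introduction. Then $q_kq_k^*=P_k-P_{k-1}$ and $[g(X(t))]_{kk}=q_k^*g(H)q_k$. Writing $P^\perp=1-P$, we have
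\begin{equation}\label{e:errors}
\begin{split}
\|X^{(k)}(t)\|_\Fr&=\|P_k^\perp HP_k\|_\Fr,\\
E_k(t):=\sum_{j\ne k}|X_{kj}(t)|^2&=\min_{c\in\mathbb R}\|(H-c)q_k\|^2 .
\end{split}
\end{equation}
Thus $E_k(t)$ is the variance of the spectral measure of $H$ at $q_k$.

\subsection{The Fermi--Dirac representation}

Let $D$ be any positive-definite matrix, and $W$ a subspace with orthogonal projection $\Pi$. Let $P$ be the orthogonal projection onto $D^{1/2}W$, and put
\[
F=\frac{D}{1+D},\quad S=\sqrt{F(1-F)},\quad\cA=F-1+\Pi,\quad\Sigma=D^{1/2}P^\perp D^{1/2}.
\]
A subscript $l$ refers to $W=\mathrm{span}(e_1,\ldots,e_l)$. Let $\Delta_l$ be the $l$th leading principal minor of $D$, and let
\begin{equation}\label{e:pivot}
r_k=\Delta_k/\Delta_{k-1}=\min\{y^*Dy:\ y\in e_k+\mathrm{span}(e_1,\ldots,e_{k-1})\}.
\end{equation}
If $D=H^{2t}/\zeta$, then $P_l=P_l(t)$ and $r_k=R_{kk}(t)^2/\zeta$, and the minimizer in \eqref{e:pivot} satisfies $D^{1/2}y=r_k^{1/2}q_k$.

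\begin{lemma}\label{l:alg}
The matrix $\cA$ is invertible, and $\cT=\cA^{-1}$ has the following properties.
\begin{enumerate}[(a)]
\item $P=F+S\cT S$ and $\Sigma=F-F\cT F$. In particular $\|S\cT S\|\le1$.
\item If $W$ is the direct sum of $W'$ and the span of the independent columns of a matrix $u$, and primes refer to $W'$, then
\[
\cT=\cT'+h(u^*\Sigma'u)^{-1}h^*,\qquad h=u-\cT'Fu.
\]
\item $\det\cA_l=(-1)^{N-l}\Delta_l/\det(1+D)$, $\ [\cT_k]_{kk}=1+1/r_k$, and $[\cT_{k-1}]_{kk}=-1-r_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\in W$ we have $\cA y=Fy=SD^{1/2}y$ and $(P-F)D^{1/2}y=Sy$. For $y\in W^\perp$ we have $\cA y=-SD^{-1/2}y$ and $(P-F)D^{-1/2}y=-Sy$. So $S^{-1}(P-F)S^{-1}\cA=1$, which gives (a).

For (b), $P-P'$ is the projection onto the range of $(1-P')D^{1/2}u=Sh$, and $h^*S^2h=u^*\Sigma'u$. For (c), use $\cA_l=(\Pi_lD-\Pi_l^\perp)(1+D)^{-1}$ and $\cA_k=\cA_{k-1}+e_ke_k^*$.
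\end{proof}

The substitution $(D,W)\to(D^{-1},W^\perp)$ sends $F$ to $1-F$ and $\cT$ to $-\cT$. We call it \emph{duality}.

Now let $D$ and the Hermitian matrices $\phi,\psi$ be functions of $H$, and replace $D$ by $De^{\theta\phi}$. Then $\partial_\theta\log\Delta_l=\tr\phi P_l$ and $\partial_\theta P=\frac12(P^\perp\phi P+P\phi P^\perp)$. In an eigenbasis of $H$ this gives
\begin{equation}\label{e:cov}
\partial_\theta\tr\psi P=\tr\psi P^\perp\phi P=\frac12\sum_{i,j}(\psi_i-\psi_j)(\phi_i-\phi_j)|P_{ij}|^2 .
\end{equation}
Taking $\phi=\log H$ shows that
\begin{equation}\label{e:mono}
\tr\psi(H)P_l(t)\ \text{ is nondecreasing in $t$ if $\psi$ is nondecreasing.}
\end{equation}
Taking $\psi=\phi$ and differentiating once more gives
\begin{equation}\label{e:third}
\partial_\theta^2\log\Delta_l=\|P_l^\perp\phi P_l\|_\Fr^2,\qquad|\partial_\theta^3\log\Delta_l|\le2\|\phi\|\,\partial_\theta^2\log\Delta_l .
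\end{equation}

\section{Proofs of the main theorems}\label{sec:proofs}

The proof has four steps:
\begin{enumerate}[(1)]
\item estimates on $\cT$, $r_k$ and $\det\cA$ for the Gaussian SCM, with $D$ a small perturbation of $H^{2t}/\zeta$,
\item a comparison theorem, which transfers these estimates to every SCM,
\item differentiation in the perturbation, which gives the local law, and
\item summation over the rows, which gives the halting times.
\end{enumerate}
We may assume $\sigma\le1/20$. We put $\delta=c_*\sigma$, where $c_*\le1/10$ is the absolute constant of Theorem~\ref{t:comp} below.

\subsection{Technical lemmas}

Fix $(k,t)$ satisfying Condition~\ref{c:scale}, and put $p=\lfloor n/\log^5N\rfloor$. Then $t\le N^{1-\sigma}$, $n\le k_*\log^4N$ and $p\le k_*/\log N$. Let
\[
\Omega=\left\{z:\ \frac{\lambda_-}2<\Re z<2\lambda_+,\quad|\Im z|<\frac{t^{-1}+|\Re z-\gamma_k|}{\log^2N}\right\}.
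\]
A \emph{test function} is a deterministic function $\phi$, analytic on $\Omega$ and real on the real axis, with $|\phi|\le2$ and $\int\phi\,\D\mu_{k,t}=0$. Cauchy's estimate gives $\mathrm{TV}(\phi)\le C\log^3N$. Given $\phi$ and $|\theta|\le N^{-\delta/2}$, we take
\begin{equation}\label{e:D}
D=D_\theta(H),\qquad D_\theta(\lambda)=\zeta^{-1}\lambda^{2t}e^{\theta\phi(\lambda)},\qquad f_\theta=\frac{D_\theta}{1+D_\theta}.
\end{equation}
Thus $F=f_\theta(H)$ and $f_0=f$. We write $D_j=D_\theta(\lambda_j)$.

\begin{lemma}\label{l:profile}
The ratios $\zeta/\gamma_k^{2t}$ and $\mathfrak n_{k,t}/n$ lie between $\log^{-C}N$ and $\log^CN$. Moreover
\begin{gather}
\max_{j>k-p}D_j+\max_{j\le k+p}D_j^{-1}\prec1,\qquad\sum_{j>k-p}D_j+\sum_{j\le k+p}D_j^{-1}\prec n,\label{e:P1}\\
\tr F=k+O_\prec(nN^{-\delta}).\label{e:P2}
\end{gather}
\end{lemma}

\begin{proof}
Let $g(\lambda)=(\lambda/\gamma_k)^{2t}$. Since $\rho(\lambda)\le C(\omega+|\lambda-\gamma_k|^{1/2})$,
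\[
N\int\min(g,1/g)\rho\le CN(\omega t^{-1}+t^{-3/2})\le Cn\log^2N .
\]
On $[\gamma_{k+2p},\gamma_{k-2p}]$ we have $\rho\asymp\omega$. This interval therefore has length at most $1/t$, and $g\asymp1$ on it.

Equation \eqref{e:fermi} says that
\begin{equation}\label{e:balance}
N\int_{\lambda<\gamma_k}f\rho=N\int_{\lambda>\gamma_k}(1-f)\rho .
\end{equation}
If $\kappa=\zeta/\gamma_k^{2t}\ge1$, the left side is at most $Cn\kappa^{-1}\log^2N$ and the right side is at least $cp$. So $\kappa\le C\log^7N$. The case $\kappa<1$ is symmetric. The bounds on $\mathfrak n_{k,t}$ follow, and \eqref{e:P1} follows by rigidity and \eqref{e:BV}.

Finally, $N\int f_\theta\rho=k+O(\theta^2\mathfrak n_{k,t})$ because $\phi$ is centered. Together with \eqref{e:BV} this gives \eqref{e:P2}.
\end{proof}

The next lemma, proved in Appendix~\ref{a:rational}, replaces $f_\theta$ by a rational function of low degree. We call a deterministic function $\varphi$ \emph{admissible} if
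\begin{equation}\label{e:adm}
\max_j|\varphi(\lambda_j)|^2\prec t,\qquad\frac1N\sum_j|\varphi(\lambda_j)|^2\prec\omega,\qquad\frac1N\sum_j|\varphi(\lambda_j)|\prec\omega .
\end{equation}
The constant $\varphi_0=\omega$ is admissible.

\begin{lemma}\label{l:rational}
There are at most $\log^CN$ points $z_\alpha\in\mathbb C$ and numbers $\eta_\alpha>0$, depending only on $d,N,k,t$, and deterministic coefficients $c_0\in\{0,1\}$ and $|c_\alpha|\le C\eta_\alpha$, with the following properties. For
\[
\tilde f(\lambda)=c_0+\sum_\alpha\frac{c_\alpha}{\lambda-z_\alpha},
\]
$\|\tilde f(H)-F\|$ is negligible with overwhelming probability. The functions $\varphi_\alpha(\lambda)=\eta_\alpha^{1/2}/(\lambda-z_\alpha)$ are admissible, and
\begin{equation}\label{e:poles}
\max_j|\lambda_j-z_\alpha|^{-1}\prec t,\qquad\frac1N\sum_j|\lambda_j-z_\alpha|^{-1}\prec1 .
\end{equation}
\end{lemma}

\subsection{Main estimates for Gaussian matrices}

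In this subsection $H$ is Gaussian. We condition on $\Lambda$ and work in the eigenbasis. By (G1), the vectors $U^*e_1,U^*e_2,\ldots$ may be taken to be the Gram--Schmidt orthonormalization of independent Gaussian vectors $g_1,g_2,\ldots$. So the subscript $l$ now refers to $W=\ran G$, where $G=(g_1,\ldots,g_l)$. About $D$ we use only \eqref{e:P1} and \eqref{e:P2}. These are preserved by duality, with $k$ replaced by $N-k$.

Put $\nn A=\|A\|+n^{-1/2}\|A\|_\Fr$.

\begin{lemma}\label{l:G1}
Let $|l-k|\le3$. For matrices $A,B$ with $N$ rows, independent of $G$,
\[
\|A^*\cT_lB\|\prec\nn A\nn B .
\]
\end{lemma}

\begin{proof}
If $\beta=1$ we may assume that $A,B$ are real. Let $G_1$ consist of the first $k-p$ rows of $G$, and $G_2$ of the others. Put $G_1^+=G_1^*(G_1G_1^*)^{-1}$ and $Z=G_2G_1^+$.

Let $B_1$ have $k-p$ rows and singular values $s_1\ge s_2\ge\cdots$. Divide its left singular vectors into consecutive groups of $p$ and apply (G3) to each group. With overwhelming probability, $\|G_1^+B_1\|_\Fr^2\le C\|B_1\|_\Fr^2/p$ and
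\[
\|G_1^+B_1\|^2\le\frac Cp\sum_{i\ge0}s_{ip+1}^2\le\frac Cp\left(\|B_1\|^2+\frac{\|B_1\|_\Fr^2}p\right).
\]
Applying (G2) to $G_2$, we obtain, for any $A_2$ of the right size,
\begin{equation}\label{e:Z}
\|A_2^*ZB_1\|\prec\nn{A_2}\nn{B_1}.
\end{equation}

We claim that
\begin{equation}\label{e:half}
\|A^*\cT B\|\prec\left(\nn A+\|A^*\cT S\|\right)\nn B .
\end{equation}
It suffices to treat $B$ supported in each of three ranges of rows.

Suppose $B$ is supported in the rows $j\le k-p$. Extend $Z$ by zeros to an $N\times N$ matrix. The columns of $(1+Z)F^{-1}B$ lie in $W$, and $\cT Fy=y$ for $y\in W$. Since $F=SD^{1/2}$,
\[
\cT B=(1+Z)F^{-1}B-\cT S\,D^{1/2}ZF^{-1}B .
\]
By \eqref{e:P1}, $\nn{F^{-1}B}\prec\nn B$, and the restriction of $D^{1/2}$ to $j>k-p$ has $\nn{\cdot}$-norm $O_\prec(1)$. So \eqref{e:Z} gives \eqref{e:half}. The rows $j>k+p$ are treated by duality. On the remaining rows $S^{-1}\prec1$, and \eqref{e:half} is immediate.

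Now $\nn S\prec1$ and $\|S\cT S\|\le1$. Taking $A=S$ in \eqref{e:half} gives $\|S\cT B\|\prec\nn B$. By taking adjoints, $\|A^*\cT S\|\prec\nn A$. Insert this in \eqref{e:half}.
\end{proof}

\begin{lemma}\label{l:G2}
Let $|l-k|\le3$. Then $\|\Sigma_l\|_\Fr\prec kn^{-1/2}$ and $\tr\Sigma_l=k(1+O_\prec(N^{-\delta}))$. Furthermore
\begin{equation}\label{e:targets}
r_k=\frac k{N-k}\left(1+O_\prec(N^{-\delta})\right),\qquad\log\left|\frac{\det\cA_l}{\det\cA_l|_{\theta=0}}\right|\prec nN^{-2\delta}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\nn F^2\prec k/n$. By Lemmas~\ref{l:alg}(a) and \ref{l:G1}, the $j$th column of $\Sigma_{k-3}$ has norm $O_\prec(F_{jj}\sqrt{k/n})$, and so
\[
\|\Sigma_{k-3}\|\prec k/n,\qquad\|\Sigma_{k-3}\|_\Fr\prec kn^{-1/2}.
\]
The matrices $\Sigma_l\ge0$ decrease with $l$ in steps of rank one. Hence these bounds hold for all $l\ge k-3$. Put $b=\lceil nN^{-\delta}\rceil$. For $k-3\le l\le k+b$, we conclude from this and (G2) that
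\begin{equation}\label{e:flat}
\tr\Sigma_l\ \text{ and }\ g_{l+1}^*\Sigma_lg_{l+1}\ \text{ both equal }\ \tr\Sigma_k+O_\prec(kN^{-\delta}).
\end{equation}

To identify $\tr\Sigma_k$, consider $\Xi_l=\det(G^*DG)$. It satisfies $\Xi_{l+1}/\Xi_l=g_{l+1}^*\Sigma_lg_{l+1}$. Let $\mathsf e_l$ be the $l$th elementary symmetric function of the $D_j$. By the Cauchy--Binet formula, $\Xi_l/(l!\,\mathsf e_l)$ is a convex combination of the variables $|\det G_I|^2/l!$, where $G_I$ runs over the $l\times l$ submatrices of $G$. By (G4) and convexity, it has mean one and its moment of order $-1/4$ is at most $N^C$. Markov's inequality gives
\[
\log\Xi_l=\log(l!\,\mathsf e_l)+O_\prec(1).
\]

Let $s_*$ minimize $\Psi(s)=\sum_j\log(1+D_je^s)-ls$. Then $\mathsf e_le^{-\Psi(s_*)}$ is the probability that a sum of $N$ independent Bernoulli variables with total mean $l$ equals $l$. Since $l$ is then a mode \cite{Da}, this probability is at least $1/(N+1)$. For $k-3\le l\le k+b$ we have $\Psi'(0)\prec nN^{-\delta}$ by \eqref{e:P2}, and $1/\Psi''\prec1/n$ on $[-1,1]$ by \eqref{e:P1}. So $s_*\prec N^{-\delta}$ and $\Psi(0)-\Psi(s_*)\prec nN^{-2\delta}$. Thus
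\begin{equation}\label{e:annealed}
\log\Xi_l=\log l!+\log\det(1+D)+O_\prec(nN^{-2\delta}).
\end{equation}

In particular $(\Xi_{k+b}/\Xi_k)^{1/b}=k(1+O_\prec(N^{-\delta}))$. This is the geometric mean of $b$ of the quadratic forms in \eqref{e:flat}, which proves the claim on $\tr\Sigma_l$.

Finally, $\Delta_l=\Xi_l/\det(G^*G)$. Hence $r_k$ is $g_k^*\Sigma_{k-1}g_k$ divided by the squared distance of $g_k$ from the span of $g_1,\ldots,g_{k-1}$. That squared distance is $(N-k)(1+O_\prec(k_*^{-1/2}))$, which gives the first part of \eqref{e:targets}. The second follows from \eqref{e:annealed} and Lemma~\ref{l:alg}(c).
\end{proof}

We call the columns $a$ and the rows $b$ of $Y$ \emph{sites}, and attach to them the vectors $\xi_a=e_a$ and $\xi_b=Y^*e_b$. Fix $l\in\{k-1,k\}$. Define the weights
\begin{equation}\label{e:weights}
w_a=\omega^{-1/2}\quad\text{for the columns }\begin{cases}a\le l,&\text{if }k\le N/2,\\a>l,&\text{if }k>N/2,\end{cases}
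\end{equation}
and $w_x=1$ at all other sites. Then $\sum_aw_a^6\le3N$.

\begin{lemma}\label{l:G3}
For admissible $\varphi=\varphi(H)$, $\varphi'=\varphi'(H)$ and all sites $x,y$,
\[
\|\varphi\cT_l\varphi'\|\prec t,\qquad\|\varphi\cT_l\varphi'\xi_y\|\prec t^{1/2}w_y,\qquad\xi_x^*\varphi\cT_l\varphi'\xi_y\prec w_xw_y .
\]
\end{lemma}

\begin{proof}
By (G1), all coordinates of the $\xi_x$ in the eigenbasis are $O_\prec(N^{-1/2})$. So \eqref{e:adm} gives
\[
\nn\varphi\prec t^{1/2},\qquad\|\varphi\xi_x\|\prec\omega^{1/2},\qquad\xi_x^*\varphi\xi_y\prec\omega .
\]
Lemma~\ref{l:G1} now gives the first bound. In the eigenbasis the vectors $\xi_b$ are independent of $U$, so it also gives the other two when the sites are rows.

Next let $u=(\xi_a,\xi_{a'})$ with distinct $a,a'\le l$, and let $\xi$ be either column of $u$. We may write $W$ as the direct sum of $\ran u$ and an independent, uniformly distributed subspace $W'$ of dimension $l-2$. Apply Lemma~\ref{l:alg}(b). The term $\cT'$ is covered by Lemma~\ref{l:G1}. Put $x_0=k/N$. By Lemma~\ref{l:G2} and (G2), the $2\times2$ matrix $u^*\Sigma'u$ is $x_0(1+O_\prec(N^{-\delta}))$. Since $\|Fu\|\prec x_0^{1/2}$, Lemma~\ref{l:G1} gives
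\[
\frac{\|h^*\varphi\xi\|}{\sqrt{x_0}}\prec\frac\omega{\sqrt{x_0}}+1\prec w_a,\qquad
\frac{\|h^*\varphi\|}{\sqrt{x_0}}\prec\sqrt{\frac\omega{x_0}}+\sqrt t\prec\sqrt t .
\]
Here we used that $x_0=\omega^3$ or $x_0>1/2$, and that $\omega^{-2}\prec t$. This proves the bounds when the sites are columns $\le l$. Duality gives them for columns $>l$.

It remains to prove the third bound when $x$ and $y$ belong to different ones of these three classes of sites. Given $W$, the vectors $\xi_x$ and $\xi_y$ are then independent. At least one of them, say $\xi_x$, is a bounded linear image of a uniform unit vector in dimension at least $N/2$. So $\xi_x^*\varphi\cT_l\varphi'\xi_y\prec N^{-1/2}t^{1/2}w_y\le w_y$.
\end{proof}

\subsection{Comparison of ensembles}

A \emph{pencil} is a square matrix of the form
\[
\cL(Y)=\cL(0)+\left(0\oplus\bigoplus_\alpha\begin{bmatrix}0&Y^*\\Y&0\end{bmatrix}\right).
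\]
Here the first summand is $N\times N$, and there are at most $\log^CN$ others. Each index $i$ is attached to a site in the obvious way; those of the first summand are attached to the columns. We require $\cL(0)$ to be deterministic and to couple only indices at the same site.

Let $w_x\ge1$ be weights with $w_b=1$ on rows and $\sum_aw_a^6\le3N$, and write $w_i$ for the weight of the site of $i$. With $\cK=\cL^{-1}$, the \emph{basic observables} of $\cL$ are
\begin{equation}\label{e:obs}
\frac{\cK_{ij}}{w_iw_j},\qquad\frac{[\cK^*\cK]_{ii}}{tw_i^2},\qquad\frac{[\cK\cK^*]_{ii}}{tw_i^2},\qquad\frac{\tr[(\cK^*\cK)^2]}{Nt^3}.
\end{equation}
They are taken to be infinite if $\cL$ is singular. The point of this list is that it controls its own derivatives, with a gain on average.

\begin{theorem}\label{t:comp}
There is an absolute constant $c_*\in(0,1/10]$ such that the following holds with $\delta=c_*\sigma$. Let $1\le t\le N^{1-\sigma}$, and let $\cL,\cL'$ be pencils. Let $\mathcal O$ consist of the basic observables of both, together with any of the two functions
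\begin{equation}\label{e:extra}
N^\delta\left(w_{i_0}^{-2}\cK_{i_0i_0}-z_0\right),\qquad\varepsilon_0\log\left|\frac{\det\cL}{\det\cL'}\right|,
\end{equation}
where $i_0$, $z_0$ and $|\varepsilon_0|\le N^{-\sigma/2}$ are deterministic. If $\max_{O\in\mathcal O}|O|\prec1$ for the Gaussian SCM, then the same holds for every SCM with the same $\beta$.
\end{theorem}

We need a replacement lemma, which is proved in Appendix~\ref{a:replace}. Write $\partial_{ba}$ for a derivative in the real or imaginary part of $Y_{ba}$. For a derivative of a function $\cF(Y)$, the bracket $[\,\cdot\,]$ denotes the supremum of its modulus over these choices of real or imaginary part, and over all values of modulus at most $N^{-2/5}$ of the entries in which we differentiate.

\begin{lemma}\label{l:replace}
Let $\cF$ be smooth, with $\cF$ and its derivatives of order at most $7$ bounded by $N^C$. Suppose $\cF$ is unchanged when any row of $Y$ changes sign. Put
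\[
\mathcal E_b=N^{-2}\sum_a[\partial_{ba}^4\cF]+N^{-3}\sum_{a\ne a'}[\partial_{ba}^3\partial_{ba'}^3\cF].
\]
Up to a negligible error, the expectations of $\cF$ for any SCM and for the Gaussian SCM differ by at most $C\log N\cdot\sup\E\sum_b\mathcal E_b$. The supremum is over all SCMs with the same $\beta,d,\nu$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:comp}]
In exponents, $C$ denotes an absolute constant. Other constants and powers of $\log N$ are absorbed into $N^\delta$.

\emph{Step 1: derivatives of the observables.} Suppose that $|O(Y)|\le N^\delta$ for all $O\in\mathcal O$. We claim that for each $O$ there are numbers $\varepsilon_x\ge0$, indexed by sites, with
\begin{equation}\label{e:eps}
\frac1N\sum_x\varepsilon_x^2\le N^{C\delta-\sigma/2},
\end{equation}
such that for $1\le r\le7$ and all $b,a_1,\ldots,a_r$,
\begin{equation}\label{e:deriv}
|\partial_{ba_1}\cdots\partial_{ba_r}O|\le N^{C\delta}w_{a_1}\cdots w_{a_r}\min\Big(1,\ \varepsilon_b+\sum_{s=1}^r\frac{\varepsilon_{a_s}}{w_{a_s}}\Big).
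\end{equation}

The last observable in \eqref{e:obs} gives $\|\cK\|\le t\mathsf K$, where $\mathsf K=N^\delta(N/t)^{1/4}$. Let $\mathcal W$ be a product of $\ell\ge2$ factors $\cK$ or $\cK^*$. Bounding the two outer factors by the second and third observables, we get
\begin{equation}\label{e:word}
|\mathcal W_{ij}|\le N^\delta w_iw_j\,t^{\ell-1}\mathsf K^{\ell-2}.
\end{equation}
Thus each $\mathcal B\in\{\cK,\cK^*,\cK^*\cK/t,\cK\cK^*/t\}$ satisfies
\begin{equation}\label{e:rows}
|\mathcal B_{ij}|\le N^\delta w_iw_j,\qquad\frac1N\sum_j|\mathcal B_{ij}|^2\le N^\delta\mathsf K^2\frac tN\,w_i^2\le N^{3\delta-\sigma/2}w_i^2 .
\end{equation}

We have $\partial_{ba}\cK=-\cK(\partial_{ba}\cL)\cK$. The matrix $\partial_{ba}\cL$ is constant and has at most $\log^CN$ nonzero entries. Each has modulus one and joins an index at $a$ to an index at $b$.

So an $r$th derivative of one of the first three observables is a sum of at most $N^\delta$ products of $r+1$ entries of the matrices $\mathcal B$, divided by the two outer weights. The weights of the inner indices multiply to $w_{a_1}\cdots w_{a_r}$. The first entry of each product is $\mathcal B_{ij'}$, with $j'$ at $b$ or at some $a_s$. Let $\varepsilon_x$ be the largest value of $|\mathcal B_{ij'}|/w_i$ over $\mathcal B$ and over $j'$ at $x$. Then \eqref{e:rows} gives \eqref{e:eps} and \eqref{e:deriv}. This also covers the first function in \eqref{e:extra}.

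An $r$th derivative of $\tr[(\cK^*\cK)^2]$ is a sum of products of $r$ entries of words $\mathcal W$, whose lengths $\ell_s\ge1$ satisfy $\sum_s(\ell_s-1)=4$. Then $\sum_s(\ell_s-2)_+\le3$. By \eqref{e:word}, the derivative of the fourth observable is at most
\[
N^{C\delta}w_{a_1}\cdots w_{a_r}\frac{t^4\mathsf K^3}{Nt^3}\le N^{C\delta-\sigma/4}w_{a_1}\cdots w_{a_r}.
\]
An $r$th derivative of $\log\det\cL$ is a sum of products of $r$ entries of $\cK$, so the same bound holds for the second function in \eqref{e:extra}. In these two cases take $\varepsilon_x=N^{-\sigma/4}$. The claim is proved.

\emph{Step 2: a cutoff.} Fix an integer $J\ge2/\delta$ and put
\[
\cQ=N^{-3}\sum_{O\in\mathcal O}(1+|O|^{2J}).
\]
Since $|\mathcal O|\le N^{5/2}$, the Gaussian SCM has $\cQ\le1$ with overwhelming probability. Changing the sign of a row of $Y$ conjugates each pencil by a diagonal sign matrix, and so leaves $\cQ$ unchanged.

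Fix $m\ge1$. Where $\cQ\le m+3$, all observables are at most $N^\delta$. By the Leibniz rule, \eqref{e:deriv} then holds for $\cQ$, with $\varepsilon_x$ replaced by its average over $O$ with weights proportional to $1+|O|^{2J}$. This average satisfies \eqref{e:eps} by convexity.

Let $\cF=\chi(\cQ)$, where $\chi$ is smooth and increasing, vanishes on $[0,m+1]$ and equals one on $[m+2,\infty]$. The function $\cF$ is smooth everywhere, because $\cQ\to\infty$ near any point where a pencil is singular. Its derivatives vanish unless $m+1\le\cQ\le m+2$. Hence $\cF$ satisfies \eqref{e:eps} and \eqref{e:deriv} at every $Y$.

Suppose all entries of $Y$ have modulus at most $N^{-2/5}$; this holds with overwhelming probability. Since $w_a\le2N^{1/6}$, the first derivatives of $\cQ$ are at most $N^{1/6+C\delta}$ on $\{\cQ\le m+3\}$. If $\cQ(Y)\le m$, it follows by continuity that changing two entries by $O(N^{-2/5})$ keeps $\cQ$ below $m+1$. In that case every $\mathcal E_b$ vanishes.

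In any case, each bracket in $\mathcal E_b$ is at most its value at $Y$ plus $CN^{-2/5}$ times the supremum of the next derivative. We sum \eqref{e:deriv}, using the Cauchy--Schwarz inequality and $\sum_aw_a^6\le3N$. For instance, the fourth derivatives at $Y$ contribute at most
\[
N^{C\delta-2}\sum_{a,b}(w_a^4\varepsilon_b+w_a^3\varepsilon_a)\le N^{C\delta-\sigma/4}.
\]
In the other terms no single weight has a power above five. Altogether
\[
\sum_b\mathcal E_b\le N^{C\delta}(N^{-\sigma/4}+N^{-2/5})\,\mathbf 1\{\cQ>m\}.
\]

\emph{Step 3: iteration.} Choose $c_*$ so that $C\delta\le\sigma/10$ in all of the above. Let $\pi_m$ be the supremum of $\mathbb P(\cQ>m)$ over all SCMs. Lemma~\ref{l:replace} gives, for every $A$,
\[
\pi_{m+2}\le N^{-\sigma/8}\pi_m+O(N^{-A}).
\]
Starting from $\pi_1\le1$, we obtain $\pi_m=O(N^{-A})$ for some $m=m(A,\sigma)$. On $\{\cQ\le m\}$ every observable is at most $(mN^3)^{1/(2J)}$. Since $J$ is arbitrarily large, the theorem follows.
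\end{proof}

\subsection{Main estimates for the QR algorithm}

\begin{proposition}\label{p:main}
Let $H$ be any SCM, let $(k,t)$ satisfy Condition~\ref{c:scale}, and let $D$ be as in \eqref{e:D}. For $l\in\{k-1,k\}$, the estimates \eqref{e:targets} hold, and $\|\cT_l\|\le N^2$ with overwhelming probability.
\end{proposition}

\begin{proof}
Let $\iota:\mathbb C^N\to\mathbb C^N\oplus\mathbb C^M$ be the inclusion. In the notation of Lemma~\ref{l:rational}, define a pencil whose nonzero blocks are
\begin{gather*}
\cL_{00}=\frac{c_0-1+\Pi_l}{\omega^2},\qquad\cL_{\alpha\alpha}=\begin{bmatrix}-z_\alpha&Y^*\\Y&-1\end{bmatrix},\\
\cL_{0\alpha}=\frac{\eta_\alpha^{1/2}}\omega\,\iota^*,\qquad\cL_{\alpha0}=-\frac{c_\alpha}{\omega\,\eta_\alpha^{1/2}}\,\iota .
\end{gather*}
Let $\cL'$ be the same pencil for $\theta=0$, and use the weights \eqref{e:weights}.

Let $\mathsf E=[\,1\ \ Y^*]$, whose columns are the $\xi_x$. Then
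\[
\cL_{\alpha\alpha}^{-1}=\mathsf E^*(H-z_\alpha)^{-1}\mathsf E-(0\oplus1).
\]
The Schur complement of these blocks is $\omega^{-2}\tilde\cA$, where $\tilde\cA=\tilde f(H)-1+\Pi_l$. With $\tilde\cT=\tilde\cA^{-1}$,
\begin{gather*}
\cK_{00}=\varphi_0\tilde\cT\varphi_0,\qquad\cK_{0\alpha}=-\varphi_0\tilde\cT\varphi_\alpha\mathsf E,\qquad\cK_{\alpha0}=\frac{c_\alpha}{\eta_\alpha}\mathsf E^*\varphi_\alpha\tilde\cT\varphi_0,\\
\cK_{\alpha\alpha'}=\delta_{\alpha\alpha'}\cL_{\alpha\alpha}^{-1}-\frac{c_\alpha}{\eta_\alpha}\mathsf E^*\varphi_\alpha\tilde\cT\varphi_{\alpha'}\mathsf E .
\end{gather*}
Moreover $\det\cL/\det\cL'=\det\tilde\cA/\det\tilde\cA|_{\theta=0}$. The difference $\tilde\cA-\cA_l$ is negligible. So if either of $\tilde\cT$, $\cT_l$ is polynomially bounded, then they differ negligibly, and so do the logarithms of the absolute determinants.

Let $H$ be Gaussian. By \eqref{e:poles} and the bound $O_\prec(N^{-1/2})$ on the coordinates of the $\xi_x$, the matrix $\cL_{\alpha\alpha}^{-1}$ has entries $O_\prec(1)$, rows and columns of norm $O_\prec(t^{1/2})$, and norm $O_\prec(t)$. Together with Lemma~\ref{l:G3}, this shows that $\|\cK\|\prec t$ and that the first three observables in \eqref{e:obs} are $O_\prec(1)$. So is the fourth, because
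\[
\tr[(\cK^*\cK)^2]\le\|\cK\|^2\tr\cK^*\cK\prec t^3\sum_iw_i^2\prec Nt^3 .
\]

By \eqref{e:targets}, we may include the second function in \eqref{e:extra} with $\varepsilon_0=N^{2\delta}/n$. Let $i_0$ be the $k$th index of the block $0$. By Lemma~\ref{l:alg}(c), up to a negligible error,
\[
\frac{\cK_{i_0i_0}}{w_{i_0}^2}=\begin{cases}\ \ \frac kN\,(1+r_k^{-1}),&k\le N/2,\ l=k,\\[3pt]-\frac{N-k}N\,(1+r_k),&k>N/2,\ l=k-1.\end{cases}
\]
In these two cases we include the first function in \eqref{e:extra}, with $z_0=1$ and $z_0=-1$ respectively. The bound $O_\prec(1)$ on it is equivalent to the first part of \eqref{e:targets}.

Theorem~\ref{t:comp} now gives all these bounds for every SCM. In particular $\|\tilde\cT\|\le\omega^{-2}\|\cK\|\prec N^{5/3}$, and the proposition follows.
\end{proof}

Take $\theta=0$, and call $\{|\lambda-\gamma_k|\le t^{-1}\log^2N\}$ the \emph{window}. By Lemma~\ref{l:profile}, $f$ is negligible below the window and $1-f$ is negligible above it. Let $u_j$ be a unit eigenvector for $\lambda_j$. Lemma~\ref{l:alg}(a) and the bound $\|\cT_l\|\le N^2$ show that, with overwhelming probability, for $l=k-1,k$,
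\begin{equation}\label{e:loc}
\left\|\left(P_l(t)-\mathbf 1\{\lambda_j>\gamma_k\}\right)u_j\right\|\ \text{ is negligible for $\lambda_j$ outside the window.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:local}]
Part (i) is the first estimate in \eqref{e:targets} with $\theta=0$.

Let $\phi$ be a test function and $\theta=\pm N^{-\delta/2}$. Inserting the minimizer for $\theta=0$ into \eqref{e:pivot} gives
\[
\frac{r_k(\theta)}{r_k(0)}\le q_k^*e^{\theta\phi(H)}q_k=1+\theta\,q_k^*\phi(H)q_k+O(N^{-\delta}).
\]
By Proposition~\ref{p:main} the left side is $1+O_\prec(N^{-\delta})$. Using both signs of $\theta$, we find
\begin{equation}\label{e:first}
q_k^*\phi(H)q_k\prec N^{-\delta/2}.
\end{equation}

Next, $\log\Delta_k=\log|\det\cA_k|+\sum_j\log(1+D_j)$. Take the symmetric second difference of this identity at $\theta=0$, with step $N^{-\delta/2}$, and multiply by $N^\delta$. By \eqref{e:third}, the left side becomes $(1+O(N^{-\delta/2}))\|P_k^\perp\phi(H)P_k\|_\Fr^2$. By Proposition~\ref{p:main}, the determinant contributes $O_\prec(nN^{-\delta})$. The sum contributes $(1+O(N^{-\delta/2}))\sum_j(\phi^2f(1-f))(\lambda_j)$. With \eqref{e:BV} we get
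\begin{equation}\label{e:second}
\|P_k^\perp\phi(H)P_k\|_\Fr^2=\mathfrak n_{k,t}\left(\int\phi^2\,\D\mu_{k,t}+O_\prec(N^{-\delta/2})\right).
\end{equation}

Now put
\[
u=t(\lambda-\gamma_k),\qquad L=N^{\delta/(8m)},\qquad\psi=\frac{u}{1+u^2/L^2}.
\]
The function $\psi$ is analytic on $\Omega$, with $|\psi|\le L$. So $(\psi/L)^m$, minus its $\mu_{k,t}$-mean, is a test function. On the window, $\psi^m-u^m\prec L^{-2}$. The measure $\mu_{k,t}$ has negligible mass outside the window. By \eqref{e:loc}, so does the spectral measure of $H$ at $q_k$. Hence \eqref{e:first} gives (ii), with error $O_\prec(L^mN^{-\delta/2}+L^{-2})$.

For (iii) take $m=1$. On the window, $\D\psi/\D u=1+O_\prec(L^{-2})$. By \eqref{e:cov} and \eqref{e:loc}, up to a negligible error,
\[
\|P_k^\perp\psi(H)P_k\|_\Fr^2=(1+O_\prec(L^{-2}))\,t^2\|P_k^\perp HP_k\|_\Fr^2 .
\]
The $\mu_{k,t}$-variance of $\psi$ is $t^2v_{k,t}+O_\prec(L^{-2})$, and $t^2v_{k,t}\prec1$. So (iii) follows from \eqref{e:second}.
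\end{proof}

\subsection{The halting times}

We first evaluate the deterministic quantities. Note that $\gamma_k$, $\mu_{k,t}$ and $\mathfrak n_{k,t}/N$ depend only on $x=k/N$ and $t$.

Let $t\to\infty$, with $x$ in a compact subset of $(0,1)$, and substitute $\lambda=\gamma_ke^{u/2t}$. For fixed $\kappa=\zeta/\gamma_k^{2t}$, the two sides of \eqref{e:balance}, divided by $N\gamma_k\rho(\gamma_k)/(2t)$, tend to $\log(1+1/\kappa)$ and $\log(1+\kappa)$. By monotonicity in $\kappa$, the solution satisfies $\kappa\to1$. By dominated convergence, the law of $2t(\lambda-\gamma_k)/\gamma_k$ under $\mu_{k,t}$ then converges to the logistic law, with all its moments. In particular
\begin{equation}\label{e:asym}
\mathfrak n_{k,t}\sim\frac{N\gamma_k\rho(\gamma_k)}{2t},\qquad v_{k,t}\sim\frac{\pi^2\gamma_k^2}{12\,t^2}.
\end{equation}
The logistic law is determined by its moments, so Corollary~\ref{c:logistic} follows from Theorem~\ref{t:local}(ii), applied with $\sigma/2$.

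\begin{proof}[Proof of Theorem~\ref{t:defl}]
Apply Theorem~\ref{t:local}(iii), with $\sigma/4$ in place of $\sigma$, to all the given $k$ and all integers $1\le t\le N^{1-\sigma/2}$. By \eqref{e:asym}, with overwhelming probability $t^3\|X_t^{(k)}\|_\Fr^2/N$ is bounded below on this range, and it approaches $\pi^2\gamma_k^3\rho(\gamma_k)/24$ uniformly as $t,N\to\infty$.

For $t=0$, the relation $X_1=R(1)X_0R(1)^{-1}$ gives $\|X_1^{(k)}\|_\Fr\le(\lambda_1/\lambda_N)\|X_0^{(k)}\|_\Fr$. Hence
\begin{equation}\label{e:zero}
\|X_0^{(k)}\|_\Fr^2\ge cN .
\end{equation}
The asserted value of $T^{(k)}_\epsilon$ tends to infinity and is $O(N^{1-2\sigma/3})$. It is therefore, up to a factor $1+o(1)$, the first time at which $\|X_t^{(k)}\|_\Fr\le\epsilon$.
\end{proof}

For the entire spectrum we must also control the rows near the edges, where Condition~\ref{c:scale} can fail. Put $\mathcal V(t)=\int_0^1v_{Nx,t}\,\D x$, which is positive and independent of $N$.

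\begin{proposition}\label{p:off}
For every SCM, with overwhelming probability,
\[
\|X_t-\diag(X_t)\|_\Fr^2=(1+o(1))N\mathcal V(t)
\]
uniformly over integers $1\le t\le N^{1-2\sigma}$. Moreover $t^2\mathcal V(t)\to\pi^2(1+d)/12$ as $t\to\infty$.
\end{proposition}

\begin{proof}
By \eqref{e:fermi}, $\partial k/\partial\log\zeta=-\mathfrak n_{k,t}$. Hence
\[
\D\mu_{Nx,t}(\lambda)\,\D x=f(1-f)\rho(\lambda)\,\D\lambda\,|\D\log\zeta|,
\]
and under this measure $\log(\lambda^{2t}/\zeta)$ is exactly logistic. On $[\lambda_-,\lambda_+]$ the variance of $\lambda$ is at most a constant times that of $\log\lambda$. Jensen's inequality therefore gives
\begin{equation}\label{e:L2}
\int_0^1(t^2v_{Nx,t})^2\,\D x\le C .
\end{equation}
So we may integrate \eqref{e:asym} over $x$, which gives the limit of $t^2\mathcal V(t)$. In particular $\mathcal V(t)\asymp t^{-2}$.

\emph{Interior rows.} If $k_*\ge N/\log^5N$, then Condition~\ref{c:scale} holds. By \eqref{e:errors} and Theorem~\ref{t:local}(ii) with $m=1,2$,
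\[
E_k(t)=v_{k,t}+O(N^{-c}t^{-2}).
\]
The derivative of $\log(f(1-f))$ in $\log\zeta$ is $2f-1\in[-1,1]$. It follows that $|\partial_k\mathfrak n_{k,t}|\le1$ and $|\partial_k\log v_{k,t}|\le2/\mathfrak n_{k,t}=o(1)$. So we may replace the sum of $v_{k,t}$ over these rows by an integral. By \eqref{e:L2}, they contribute $N\mathcal V(t)+o(N/t^2)$.

\emph{Edge rows.} Put
\begin{gather*}
t_k=\min(t,N^{1-\sigma}\omega_k),\qquad\ell_k=t_k^{-1}\log^2N,\\
k_0=\left\lceil\max\left(N^{2\sigma},\ N(t\log^4N)^{-3/2}\right)\right\rceil .
\end{gather*}
If $k_*\ge k_0$, the pair $(k,t_k)$ satisfies Condition~\ref{c:scale}. By \eqref{e:loc}, for $l=k-1,k$ the traces
\[
\tr\left[\mathbf 1\{H<\gamma_k-\ell_k\}P_l\right],\qquad\tr\left[\mathbf 1\{H>\gamma_k+\ell_k\}P_l^\perp\right]
\]
are negligible at time $t_k$. By \eqref{e:mono} they remain so at time $t$. Since $q_k\in\ran P_k\cap\ker P_{k-1}$, we get $E_k(t)\le2\ell_k^2$.

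If $k_*<k_0$, then $q_k$ lies in $\ran P_{k_0}$ or in $\ker P_{N-k_0}$. The same bounds and rigidity give $E_k(t)\le C(\ell_{k_0}^2+\omega_{k_0}^4)$.

Now $k_0\le2N/\log^6N$ and $k_0\omega_{k_0}^4\le C(k_0t^{-2}+N^{-1})$, while $\sum_{0<k<N}\omega_k^{-2}\le CN$. Therefore
\[
\sum_{k_*<N/\log^5N}E_k(t)\le\frac{CN}{t^2\log N}+CN^{2\sigma-1}\log^4N=o(N/t^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:all}]
The time $t_\epsilon=\pi\epsilon^{-1}\sqrt{(1+d)N/12}$ tends to infinity and is $O(N^{1-\sigma})$. Apply Proposition~\ref{p:off} with $\sigma/3$ in place of $\sigma$, and use \eqref{e:zero} for $t=0$. With overwhelming probability, the off-diagonal norm exceeds $\epsilon$ at all integer times up to $(1-o(1))t_\epsilon$, and is below $\epsilon$ at an integer time $(1+o(1))t_\epsilon$. Finally, $\|H\|_\Fr^2=(1+d)N+O_\prec(1)$ by \eqref{e:BV}.
\end{proof}

\appendix

\section{Rational approximation}\label{a:rational}

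\begin{proof}[Proof of Lemma~\ref{l:rational}]
Let $z\in\Omega$. If $|\Re z-\gamma_k|\le t^{-1}\log N$, then $\arg D_\theta(z)=o(1)$. Otherwise, by Lemma~\ref{l:profile}, $\log|D_\theta(z)|$ has the sign of $\Re z-\gamma_k$ and modulus at least $ct|\Re z-\gamma_k|$. Thus $f_\theta$ is analytic on $\Omega$, with $|f_\theta|\le2$.

Put $a=\lambda_-\omega^2/8$ and $\mathcal J=[\lambda_--a,\lambda_++a]$. Since $k_*\ge N^{\sigma/2}$, the spectrum lies in $\mathcal J$ with overwhelming probability. Let $\Gamma$ be the boundary of
\[
\left\{\lambda_--2a\le\Re z\le\lambda_++2a,\quad|\Im z|\le\frac{t^{-1}+|\Re z-\gamma_k|}{2\log^2N}\right\}.
\]
Take $c_0=0$ if $k\le N/2$ and $c_0=1$ otherwise, and represent $f_\theta-c_0$ on $\mathcal J$ by Cauchy's integral over $\Gamma$.

The point $\gamma_k$ is within $C\omega^2$ of $\lambda_+$ in the first case, and of $\lambda_-$ in the second. In the opposite direction $f_\theta-c_0$ decays exponentially at rate $ct$. Since $t\omega^2\ge\log^{-4}N$, we may therefore discard the part of $\Gamma$ with $|\Re z-\gamma_k|>\omega^2\log^6N$, at a negligible cost.

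On the remaining part, the distance from $z$ to $\mathcal J\cup\partial\Omega$ is at least $(t^{-1}+|z-\gamma_k|)\log^{-C}N$. So it can be divided into at most $\log^CN$ straight segments, each of length at most one tenth of its distance to $\mathcal J\cup\partial\Omega$. On each segment apply Gauss--Legendre quadrature with $\lceil\log^2N\rceil$ nodes. The integrand is analytic in a disc of radius ten times the length of the segment, so the error is $O(e^{-c\log^2N})$, uniformly on $\mathcal J$.

Let $z_\alpha$ be the nodes and $\eta_\alpha=\mathrm{dist}(z_\alpha,\mathcal J)$. A quadrature weight is at most the length of its segment, so $|c_\alpha|\le C\eta_\alpha$. We have $t^{-1}\prec\eta_\alpha\prec\omega^2$, and $z_\alpha$ is within $O_\prec(\omega^2)$ of an edge. For $\lambda\in\mathcal J$,
\[
|\lambda-z_\alpha|\ge\tfrac12(\eta_\alpha+|\lambda-\Re z_\alpha|),\qquad\rho(\lambda)\prec\omega+|\lambda-\Re z_\alpha|^{1/2}.
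\]
Since $t/N\le\omega$, \eqref{e:BV} gives
\[
\frac1N\sum_j\frac1{|\lambda_j-z_\alpha|}\prec1,\qquad\frac1N\sum_j\frac{\eta_\alpha}{|\lambda_j-z_\alpha|^2}\prec\omega+\eta_\alpha^{1/2}+\frac1{N\eta_\alpha}\prec\omega .
\]
These bounds imply \eqref{e:adm} and \eqref{e:poles}.
\end{proof}

\section{Replacement of the entries}\label{a:replace}

\begin{proof}[Proof of Lemma~\ref{l:replace}]
We omit the negligible errors caused by entries of modulus greater than $N^{-2/5}$. For $s=(s_1,\ldots,s_M)\in[0,1]^M$, let each entry in row $b$ independently have its given law with probability $s_b$, and the Gaussian law otherwise. This defines an SCM. Write $\E_s$ for its expectation and $\Phi(s)=\E_s\cF$.

We have $\partial_{s_b}\Phi=\sum_a\E_s\mathsf D_{ba}\cF$, where $\mathsf D_{ba}$ integrates $Y_{ba}$ against the difference of the two laws. Their moments agree up to order two. By Taylor expansion at $Y_{ba}=0$,
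\[
\mathsf D_{ba}\cF=N^{-3/2}\cF_{ba}+O(N^{-2}[\partial_{ba}^4\cF]),
\]
where $\cF_{ba}$ is a linear combination, with bounded constant coefficients, of the derivatives $\partial_{ba}^3\cF$ at $Y_{ba}=0$.

The function $\cF_{ba}$ is odd in row $b$, so $\E_s\cF_{ba}=0$ when $s_b=0$. A second Taylor expansion gives
\[
|\partial_{s_b}\E_s\cF_{ba}|\le CN^{-3/2}\sum_{a'\ne a}\E_s[\partial_{ba}^3\partial_{ba'}^3\cF].
\]
Integrating twice in $s_b$, with the other parameters fixed, we obtain
\begin{equation}\label{e:osc}
\max_{s_b}\Phi-\min_{s_b}\Phi\le C\int_0^1\E_s\mathcal E_b\,\D s_b .
\end{equation}

We wish to sum over $b$ under a single law. Fix $s^*\in\{0,1\}$ and $0\le\vartheta\le1$. Let the $s_b$ be independent, each uniform on $[0,1]$ with probability $\vartheta$ and equal to $s^*$ otherwise. Let $\bar\Phi(\vartheta)$ be the mean of $\Phi$. Then $|\bar\Phi'(\vartheta)|$ is at most the sum over $b$ of the means of the left side of \eqref{e:osc}.

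Put $\mathfrak E=\sup_s\E_s\sum_b\mathcal E_b$. The uniform law is at most $\vartheta^{-1}$ times the law of $s_b$, so $|\bar\Phi'|\le C\mathfrak E/\vartheta$. Bounding the rows one at a time gives also $|\bar\Phi'|\le CM\mathfrak E$. Hence
\[
|\bar\Phi(1)-\bar\Phi(0)|\le C\mathfrak E\int_0^1\min(\vartheta^{-1},M)\,\D\vartheta\le C\mathfrak E\log N .
\]
The value $\bar\Phi(1)$ does not depend on $s^*$. The value $\bar\Phi(0)$ is the Gaussian expectation for $s^*=0$, and the expectation for the given SCM for $s^*=1$.
\end{proof}

\end{document}
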